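# A Cube-Root Noise Floor for Frozen Random Perturbations in High Dimension

Claude

*Autonomous unpublished manuscript*

A smooth function of $N$ variables is observed through a random perturbation that is drawn once and then reused. We assume only that the perturbation has root mean square at most $\epsilon\le 1/N$ at each fixed point. Its values at different points may be dependent in any way. Normalize the Lipschitz constant of the gradient and the initial optimality gap to one. A randomized, single-scale form of implicit filtering then finds, with probability $2/3$, a point where the gradient of the smooth function is $O((N\epsilon)^{1/3})$. If $N$ is large and $\epsilon$ is at least a fixed power of $1/N$, no method can guarantee more, apart from a logarithmic factor, even if it sees the whole perturbed function. Under the same restrictions the sharp exponent for $p$th moments, $1<p\le2$, is $p/(2p+2)$. For strongly convex functions with a fixed condition number $\kappa\ge2$, the attainable error in function value is $N\epsilon$ up to logarithms.

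## 1. Introduction

When an objective function is computed by a Monte Carlo simulation, it is common to fix the seed. The optimizer then receives a deterministic, often discontinuous, function

$$f(x)=f_s(x)+\phi(x),\qquad x\in R^N, \tag{1}$$

where $f_s$ is smooth and $\phi$ is one realization of a random function. We call such a perturbation *frozen*. One can usually bound the mean square of $\phi(x)$ at a given $x$. A bound for the supremum of $|\phi|$ is a much stronger requirement.

Bortz and Kelley [5] analyze sampling methods for (1) through the simplex gradient $D(f:S)$, the gradient of the affine function that interpolates $f$ at the vertices of a simplex $S$. For a right simplex at $x$ with edges of length $h$, the estimate they use is

$$\|\nabla f_s(x)-D(f:S)\|=O\big(h+h^{-1}\sup\nolimits_S|\phi|\big). \tag{2}$$

Balancing the two terms gives the familiar rule that noise of size $\epsilon$ allows a gradient of size $\sqrt\epsilon$. They note that $\phi$ may be random, and they regard its boundedness as a convenience.

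In this paper we show that the square root rule fails if the uniform bound is replaced by a bound on a moment at each point. For moments of order $1<p\le2$, in high dimension, we find the rule that replaces it and show that a simplex gradient method attains it. The difficulty is that the iterates depend on $\phi$. A perturbation that is small at every point chosen in advance can be large at the points that the method visits.

**Definition 1** *A* **problem** *with parameters $L,\Delta,\epsilon>0$ and $p\ge1$ consists of a function $f_s:R^N\to R$ and a jointly measurable random function $\phi$ such that $\nabla f_s$ has Lipschitz constant $L$, $f_s(0)-\inf f_s\le\Delta$, and*

$$E|\phi(x)|^p\le\epsilon^p\quad\text{for every }x\in R^N. \tag{3}$$

*A* **method** *is any measurable, possibly randomized, rule that is given the parameters and one realization of $f=f_s+\phi$, and returns a point $X$.*

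The law of $\phi$ is unknown to the method and may depend on $f_s$. There is no limit on the number of evaluations. We assume throughout that $N\ge2$ and that

$$\theta=N\epsilon/\Delta\le1 .$$

**Theorem 1** *Let $1<p\le2$. There is $C=C(p)$ such that, on every problem, Algorithm* `rfilter` *of § 2.2 yields a point $X$ that satisfies*

$$\|\nabla f_s(X)\|\le C\sqrt{L\Delta}\;\theta^{\,p/(2p+2)}$$

*with probability at least $2/3$. The number of evaluations of $f$ is*

$$2N\,\lceil N^{(2-p)/(2p-2)}\rceil\,\lceil\theta^{-p/(p+1)}\rceil .$$

**Theorem 2** *Let $1\le p<\infty$ and $A\ge1$. There are $c>0$ and $N_0$, depending only on $p$ and $A$, with the following property. If $N\ge N_0$ and $\theta\ge N^{-A}$, then for every method there is a problem on which*

$$\|\nabla f_s(X)\|\ge c\sqrt{L\Delta}\,\Big(\frac{\theta}{\log N}\Big)^{p/(2p+2)}$$

*with probability at least $2/5$. The perturbation can be taken to have mean zero at every point and $C^\infty$ sample paths.*

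For $p=2$, in the range of Theorem 2, the smallest gradient that can be guaranteed with probability $2/3$ is therefore

$$\gamma= L^{1/2}\Delta^{1/6}(N\epsilon)^{1/3},$$

up to constants and a factor $(\log N)^{1/3}$. It is reached with $O(NL\Delta/\gamma^2)$ evaluations, the usual bound for finite difference steepest descent without noise. For example, let $f$ be the average of $k$ independent sample functions, each with mean $f_s$ and pointwise variance at most one. Theorem 1 applies with $\epsilon=k^{-1/2}$, and it needs neither continuity of the samples nor a uniform law of large numbers.

Strong convexity restores the usual power of $\epsilon$, but the factor $N$ remains.

**Theorem 3** *Let $1<p<\infty$ and $\kappa\ge2$, and consider only problems in which $f_s$ is strongly convex with constant $L/\kappa$.*

*(a) Algorithm* `rfilter` *yields a point with $f_s(X)-\min f_s\le C(p,\kappa)\,N\epsilon\log(e/\theta)$ with probability at least $2/3$.*

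*(b) If $N\ge N_0(p)$, then for every method there is such a problem, with $\phi$ of mean zero, on which $f_s(X)-\min f_s\ge c(p)\,N\epsilon/\log N$ with probability at least $2/5$.*

The two standard noise models behave differently. Independent errors of mean zero can be averaged away, so they impose no floor. If $|\phi|\le\epsilon$ everywhere, then any point with $f\le\inf f+\epsilon$ has $f_s\le\inf f_s+3\epsilon$, and hence $\|\nabla f_s\|\le\sqrt{6L\epsilon}$, in every dimension. We refer to [4] for a survey of oracle models.

With a uniform bound, the dimension enters through the cost of evaluations. Difference gradients have error $O(\sqrt{NL\epsilon})$, [3]. With polynomially many evaluations, the attainable error in value is, up to logarithms, $N\epsilon$ for convex functions, [2], [13], and $\sqrt N\epsilon$ for well conditioned smooth ones, [15]. Second order critical points are treated in [11], and [7] allows arbitrary errors on a set of bounded volume. None of these hypotheses follows from (3). We know of no earlier determination of the floor under (3) alone.

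Several ideas in the proofs come from other work. Random orthogonal difference directions are studied in [12], and concentration on the sphere was applied to difference gradients in [16]. The use of added noise to keep adaptive queries from overfitting a fixed sample comes from adaptive data analysis, [8]. The relative entropy computation in Lemma 3 is of the kind used for Langevin iterations in [14]. Our lower bounds use random hidden directions, as in [13], and are related in spirit to adaptive attacks on random sketches, [10]. Each level of the construction in § 3.2 adapts the chain of Carmon, Duchi, Hinder, and Sidford [6]. See [17] for lower bounds in low dimension with exact derivatives. The new element here is a pair of smooth functions that explain the same data, which costs a perturbation of size only about $1/N$ at one random link of a long chain.

We prove the upper bounds in § 2 and the lower bounds in § 3.

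## 2. Convergence Results

### 2.1. Random Simplex Gradients

Let $U=(u_1,\dots,u_N)$ be an orthogonal matrix and let $S(x,h,U)$ be the simplex with vertices $x$ and $x+hu_i$. The average of the simplex gradients on $S(x,h,U)$ and on its reflection $S(x,h,-U)$ is

$$D_C(f:x,h,U)=\sum_{i=1}^N\frac{f(x+hu_i)-f(x-hu_i)}{2h}\,u_i .$$

In this section $1<p\le2$ and $K=\lceil N^{(2-p)/(2p-2)}\rceil$. We draw $U_1,\dots,U_K$ independently from the uniform distribution on the orthogonal group and set

$$\nabla_hf(x)=\frac1K\sum_{k=1}^KD_C(f:x,h,U_k).$$

When $p=2$ this uses one simplex and its reflection. The next two lemmas replace the two terms of (2).

**Lemma 1** *For every $x$, $\;E\|\nabla_hf_s(x)-\nabla f_s(x)\|^2\le2L^2h^2$.*

Proof. By convexity it is enough to treat one matrix $U$. The squared error is then $\sum_i\rho(u_i)^2$, where

$$\rho(u)=\frac{f_s(x+hu)-f_s(x-hu)}{2h}-u^T\nabla f_s(x).$$

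The function $\rho$ is odd, so it has mean zero on the unit sphere. It satisfies $\|\nabla\rho\|\le Lh$ there. The first nonzero eigenvalue of the Laplacian on the sphere is $N-1$, so the Poincaré inequality gives $E\rho(u_i)^2\le L^2h^2/(N-1)$. Now sum over $i$. □

**Lemma 2** *Let* (3) *hold and let $C_p=2+\sqrt{p/(p-1)}$. For every fixed $x$,*

$$E\|\nabla_h\phi(x)\|^p\le\big(C_p\sqrt N\,\epsilon/h\big)^p,$$

*where the expectation is over $\phi$ and the matrices.*

Proof. Let $a(u)=(\phi(x+hu)-\phi(x-hu))/(2h)$ and let $\alpha^p$ be the mean of $|a|^p$ over the unit sphere. By (3), $E\alpha^p\le(\epsilon/h)^p$.

Condition on $\phi$. The vectors $Y_k=D_C(\phi:x,h,U_k)$ are then independent and identically distributed. Since $p\le2$, we have $E\|Y_k\|^p\le N\alpha^p$.

Let $q=p/(p-1)$. If $u$ is uniform on the sphere and $\|v\|=1$, then $(E|u^Tv|^q)^{1/q}\le\sqrt{q/N}$. Since $EY_k=NE[a(u)u]$, Hölder's inequality gives $\|EY_k\|\le\sqrt{qN}\,\alpha$.

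Symmetrization with independent random signs, followed by Jensen's inequality for the signs, gives

$$E\Big\|\frac1K\sum_k(Y_k-EY_k)\Big\|^p\le\frac{2^p}{K^p}E\Big(\sum_k\|Y_k\|^2\Big)^{p/2}\le2^pK^{1-p}N\alpha^p\le(2\sqrt N\alpha)^p .$$

The conditional $p$th moment of $\|\nabla_h\phi(x)\|$ is therefore at most $(C_p\sqrt N\alpha)^p$. Taking the expectation over $\phi$ completes the proof. □

### 2.2. Implicit Filtering

Implicit filtering, [9], [5], is steepest descent with a difference gradient whose increment is large enough to step over the noise. We use a single increment and a fixed step length, and we displace each iterate at random by about the size of the simplex.

**Algorithm 1** `rfilter`$(f,h,J)$

1. *Set $x_0=0$.*
2. *For $j=0,\dots,J-1$*

   (a) *Compute $g_j=\nabla_hf(x_j)$ with new random matrices.*

   (b) *Draw a standard normal vector $\xi_j\in R^N$.*

   (c) *Set $x_{j+1}=x_j-g_j/L+h\,\xi_j/\sqrt N$.*
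3. *Draw $I$ uniformly from $\{0,\dots,J-1\}$. Return $x_I$ and $x_J$.*

We always take the increment given by

$$Lh^2=50\,C_p\,N\epsilon\,J^{1/p}. \tag{4}$$

Lemma 2 does not apply directly at $x_j$, because $x_j$ depends on $\phi$. The displacements allow us to compare the whole iteration with one that never sees $\phi$. The *record* of a run is the list of its matrices and iterates, together with $I$.

**Lemma 3** *Assume* (3) *and* (4)*. Let $Q$ be the law of the record when the algorithm is applied to $f_s$, and let $P_\phi$ be its law when the algorithm is applied to $f_s+\phi$. For every event $\mathcal E$ that does not depend on $\phi$,*

$$E\,P_\phi(\mathcal E)\le Q(\mathcal E)+1/5 .$$

Proof. Fix $\phi$. Define the following functions of the record:

$$e_j=\nabla_h\phi(x_j),\qquad a_j=\frac{\sqrt N\,\|e_j\|}{Lh}.$$

Let $\mathcal A$ be the event that $\sum_{j<J}a_j^2\le1/25$.

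Given the past and the current matrices, $x_{j+1}$ is normal with covariance $h^2/N$ times the identity, under both $Q$ and $P_\phi$. The means differ by $e_j/L$. Define a third law $\tilde P_\phi$ by using the mean of $P_\phi$ at step $j$ if $\sum_{i\le j}a_i^2\le1/25$, and the mean of $Q$ otherwise.

A step of the first kind contributes $a_j^2/2$ to the relative entropy of $Q$ with respect to $\tilde P_\phi$, and a step of the second kind contributes nothing. By the chain rule, this relative entropy is at most $1/50$. By Pinsker's inequality, $Q$ and $\tilde P_\phi$ differ by at most $1/10$ on any event.

The laws $P_\phi$ and $\tilde P_\phi$ agree on subsets of $\mathcal A$. Hence

$$P_\phi(\mathcal E)\le P_\phi(\mathcal E\cup\mathcal A^c)=\tilde P_\phi(\mathcal E\cup\mathcal A^c)\le Q(\mathcal E)+Q(\mathcal A^c)+1/10 .$$

Now average over $\phi$. Under $Q$ the point $x_j$ is independent of $\phi$ and of the current matrices, so Lemma 2 applies. Since $p\le2$, Markov's inequality and (4) give

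$$E\,Q(\mathcal A^c)\le5^p\sum_{j<J}E\,a_j^p\le5^pJ\Big(\frac{C_pN\epsilon}{Lh^2}\Big)^p=10^{-p}\le\frac1{10}.\qquad\Box$$

Proof of Theorem 1. We first work under $Q$. Lipschitz continuity of $\nabla f_s$ and Lemma 1 give

$$\begin{aligned}E[f_s(x_{j+1})\mid x_j]&\le f_s(x_j)-\frac{\|\nabla f_s(x_j)\|^2}{2L}+\frac{E[\|g_j-\nabla f_s(x_j)\|^2\mid x_j]}{2L}+\frac{Lh^2}2\\&\le f_s(x_j)-\frac{\|\nabla f_s(x_j)\|^2}{2L}+\frac32Lh^2 .\end{aligned} \tag{5}$$

Take $J=\lceil\theta^{-p/(p+1)}\rceil$ and $X=x_I$. Summing (5) and using (4),

$$E\|\nabla f_s(X)\|^2\le\frac{2L\Delta}J+3L^2h^2\le(2+300C_p)\,L\Delta\,\theta^{p/(p+1)} .$$

The $Q$-probability that $\|\nabla f_s(X)\|^2$ exceeds ten times this bound is at most $1/10$. By Lemma 3, the probability of the same event for the perturbed function is at most $3/10$. The algorithm makes $2NKJ$ evaluations. □

Proof of Theorem 3(a). If $p>2$, then (3) also holds with $p=2$, so we may assume $p\le2$. Strong convexity implies $\|\nabla f_s\|^2\ge(2L/\kappa)(f_s-\min f_s)$. Take $J=\lceil\kappa\log(e/\theta)\rceil$ and $X=x_J$. Under $Q$, (5) gives

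$$E[f_s(X)-\min f_s]\le(1-1/\kappa)^J\Delta+\tfrac32\kappa Lh^2\le N\epsilon\,(1+75C_p\kappa J^{1/p}).$$

Markov's inequality and Lemma 3 finish the proof as before. □

## 3. Lower Bounds

### 3.1. Two Explanations of the Same Data

Both lower bounds come from a random function that is a small perturbation of two different smooth functions. Let $\{F_{\bf u}\}$ be a family of smooth functions, and suppose that each has a set of *acceptable* points.

**Lemma 4** *Let ${\bf u},{\bf u}'$ be random parameters and let $f$ be a random function. Assume that*

1. *$({\bf u},{\bf u}',f)$ and $({\bf u}',{\bf u},f)$ have the same law;*
2. *$E\big[\,|f(x)-F_{\bf u}(x)|^p\mid{\bf u}\,\big]\le\epsilon_0^p$ for all ${\bf u}$ and $x$;*
3. *with probability at least $19/20$, no point is acceptable for both $F_{\bf u}$ and $F_{{\bf u}'}$.*

*Then for every method there are a fixed ${\bf u}$ and a perturbation $\phi$, of mean zero and satisfying* (3) *with $\epsilon=9\epsilon_0$, such that the output for $F_{\bf u}+\phi$ is unacceptable with probability at least $2/5$.*

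Proof. Apply the method to $f$. By symmetry, its output is acceptable for $F_{\bf u}$ and for $F_{{\bf u}'}$ with equal probabilities. These probabilities add up to at most $21/20$. So for some value of ${\bf u}$ the conditional probability of failure is at least $19/40$.

Fix that value and draw $f$ from its conditional law. Let $\phi=f-F_{\bf u}$ with probability $9/10$, and let $\phi=-9(f-F_{\bf u})$ otherwise. This perturbation has mean zero and size at most $9\epsilon_0$. The probability of failure is at least $(9/10)(19/40)>2/5$. □

We use the standard estimate for spherical caps, [1]. If $\xi$ is uniform on the unit sphere of a $d$-dimensional subspace, then for every vector $x$ and every $t>0$,

$$P(|\xi^Tx|>t\|x\|)\le2e^{-dt^2/2}. \tag{6}$$

Let $u\in R^n$ be a unit vector, $n\ge2$, and let $0<\delta<1$. A *$\delta$-tilt* of $u$ is the random unit vector

$$u'=(1-\delta^2)u+\delta\sqrt{2-\delta^2}\;\xi,$$

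where $\xi$ is uniform on the unit sphere of $u^\perp$. If $u$ is uniform on the sphere, then $(u,u')$ and $(u',u)$ have the same law.

**Lemma 5** *Fix $u$ and a point $x$ with $\|x\|\le R$. Let $u'$ be a $\delta$-tilt of $u$, and let $z=u^Tx$ and $z'=u'^Tx$. Except with probability $2\exp(-n\delta^2/(1024R^2))$,*

$$|z-z'|\le(R+1)\delta^2,\qquad\text{and}\qquad\max(z,z')>1/4\ \text{ implies }\ z>z'. \tag{7}$$

Proof. By (6), we have $|\xi^Tx|\le\delta/16$ except with the stated probability. In that case $z'=(1-\delta^2)z+\beta$ with $|\beta|\le\delta^2/8$, which gives the first assertion. If either $z$ or $z'$ exceeds $1/4$, then $z>1/8$, and so $z-z'=\delta^2z-\beta>0$. □

We will take $\delta^2$ of order $(\log N)/N$. The two linear functions then almost agree at any fixed point. Nevertheless, a fixed point that has made real progress along $u$ can be recognized as belonging to $u$ and not to $u'$. At such points the two smooth functions are free to differ by a large amount.

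From now on $\chi$ is a fixed nondecreasing $C^\infty$ function that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$.

Proof of Theorem 3(b). Choose a smooth $\eta$ with $\eta=0$ on $(-\infty,1/4]$, $\eta'=1/16$ on $[3/4,\infty)$, and $0\le\eta''\le1/4$. For a unit vector $u\in R^N$ and a sign $\sigma$, let

$$F_{u,\sigma}(x)=\tfrac12\|x\|^2-\big(1-\chi(\|x\|/R)\big)\big(u^Tx+\sigma\eta(u^Tx)\big).$$

The Hessian of the subtracted term has norm at most $1/4+O(1/R)$. Fix an absolute constant $R\ge4$ for which this is at most $1/3$. The eigenvalues of $\nabla^2F_{u,\sigma}$ then lie in $[2/3,4/3]$. The minimizer is $(1+\sigma/16)u$, and $F_{u,\sigma}(0)-\min F_{u,\sigma}\le1$.

Call a point acceptable if its value exceeds the minimum by less than $1/768$. Such a point is at distance less than $1/16$ from the minimizer. The norms of the minimizers of $F_{u,\sigma}$ and $F_{u',-\sigma}$ differ by $1/8$, so these functions have no acceptable point in common.

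Let $u$ and $\sigma$ be uniform and independent, and let $u'$ be a $\delta$-tilt of $u$. With $z,z'$ as in Lemma 5, define

$$f(x)=\begin{cases}F_{u,\sigma}(x)&\text{if }z>\max(1/4,z'),\\F_{u',-\sigma}(x)&\text{if }z'>\max(1/4,z),\\\frac12\big(F_{u,\sigma}(x)+F_{u',-\sigma}(x)\big)&\text{otherwise.}\end{cases}$$

This has the symmetry required in Lemma 4.

Fix $u$, $\sigma$, and $x$. The difference $|f(x)-F_{u,\sigma}(x)|$ vanishes if $\|x\|>R$, and it never exceeds $4R$. If $\|x\|\le R$ and (7) holds, then either the first case applies or $z,z'\le1/4$. In both situations the difference is at most $|z-z'|\le(R+1)\delta^2$. Taking $\delta^2=1024R^2p(\log N)/N$, we may apply Lemma 4 with $\epsilon_0=C(p)(\log N)/N$.

Finally, replace each function $F(x)$ by $aF(bx)$, where $a=\epsilon/(9\epsilon_0)$ and $\frac43ab^2=L$. For large $N$ we have $a\le N\epsilon\le\Delta$, so the result is a problem with the given parameters. An unacceptable point has error at least $a/768$. □

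### 3.2. Nested Landscapes

To obtain Theorem 2 we need a function with many places at which a tilt can change the final answer. At any one point, only about one of these places should be felt. A tilt at a random place will then have small moments. The number of places may be much larger than $N$, so the same variables must be used repeatedly.

Let $M=48+3\max\chi'$. Fix nondecreasing $C^\infty$ functions $\Phi$ and $\psi$ whose derivatives have compact support and which satisfy

$$0\le\Phi\le2,\qquad\Phi'=1\text{ on }[-\tfrac12,\tfrac12],$$

$$\psi=0\text{ on }(-\infty,\tfrac14],\qquad\psi'\ge M\text{ on }[\tfrac12,\tfrac34],\qquad\psi=M\text{ on }[1,\infty).$$

Let $R_0=2(1+3\max\chi'+\max\Phi'+\max\psi')$. In this subsection $C$ denotes absolute constants.

Let $B$ be a positive multiple of $16$ and let $n\ge2B$. Set $B_0=1$, $B_\ell=B$ for $\ell\ge1$, and

$$r_0=1,\qquad r_{\ell+1}^2=2MB_\ell r_\ell^2,\qquad R_\ell=R_0\sqrt{B_\ell}\,r_\ell .$$

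**Definition 2** *A* **landscape of level** $\ell$ *is a function $F=\frac12\|\cdot\|^2-G$ of $\ell+1$ blocks of $n$ variables, constructed as follows. Write $x$ for the last block and $y$ for the others. Choose orthonormal vectors $u_1,\dots,u_{B_\ell}\in R^n$, called* **keys**. *If $\ell\ge1$, also choose landscapes $F_i(y)=\frac12\|y\|^2-G_i(y)$ of level $\ell-1$, for $1\le i\le B$, called* **children**. *With $r=r_\ell$, set*

$$z_i=u_i^Tx/r,\qquad w_i=(1-\chi(z_i))\prod_{k<i}\chi(z_k),\qquad q_i=\chi\big(-16F_i(y)/r^2\big),$$

$$H=\sum_iw_i\big(G_i(y)+r^2q_i\Phi(z_i)\big)+r^2\sum_i\psi(z_i),\qquad G=\big(1-\chi(\|x\|/R_\ell)\big)H. \tag{8}$$

*At level $0$ there is no $y$, and we put $G_1=0$ and $q_1=1$.*

The weights $w_i$ select the first key along which $x$ has not yet advanced. Minimizing the corresponding child turns on $q_i$, which pushes $x$ along that key. This switches the child off and frees the variables $y$ for the next child.

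**Lemma 6** *A landscape of level $\ell$ satisfies $0\le G\le H\le r_{\ell+1}^2$ and $\|\nabla^2G\|\le C^{\ell+1}$.*

Proof. We use induction on $\ell$. Let $a_i=G_i+r^2q_i\Phi(z_i)$, so that $0\le a_i\le3r^2$. Consider independent trials with success probabilities $s_k=\chi(z_k)$. Then $w_i$ is the probability that the first failure occurs at trial $i$. Hence $\sum w_i\le1$ and $H\le(3+MB_\ell)r^2\le r_{\ell+1}^2$.

Suppose that $\|\nabla^2G_i\|\le\Lambda$, with $\Lambda\ge1$. A nonnegative function $g$ with $\|\nabla^2g\|\le\Lambda$ satisfies

$$\|\nabla g\|^2\le2\Lambda g. \tag{9}$$

Thus $\|\nabla G_i\|\le C\sqrt\Lambda\,r$. Wherever $q_i$ is not locally constant, $F_i<0$, and so $\|y\|\le\sqrt2\,r$ and $\|\nabla F_i\|\le C\sqrt\Lambda\,r$. It follows that

$$\|\nabla a_i\|\le C\sqrt\Lambda\,r,\qquad\|\nabla^2a_i\|\le C\Lambda. \tag{10}$$

Next we bound the derivatives of the weights independently of $B$. Let $W=\sum b_iw_i$, with constants $|b_i|\le1$. This function is affine in each $s_k$, and for $j<k$,

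$$\Big|\frac{\partial W}{\partial s_k}\Big|\le2\prod_{i<k}s_i,\qquad\Big|\frac{\partial^2W}{\partial s_j\partial s_k}\Big|\le2\prod_{i<k,\ i\ne j}s_i .$$

Applying (9) to $1-\chi$ gives $\chi'^2\le C(1-\chi)$. Therefore $\|\nabla_zW\|^2\le C\sum w_k\le C$. The diagonal entries of $\nabla_z^2W$ are bounded by $C$. The sum of squares of the other entries is at most

$$C\sum_{j<k}(1-s_j)(1-s_k)\prod_{i<k,\ i\ne j}s_i\le C,$$

because each summand is the probability that the first two failures occur at $j$ and $k$.

Since the $b_i$ are arbitrary, the derivatives of the weights in any unit direction satisfy $\sum|w_i'|\le C/r$ and $\sum|w_i''|\le C/r^2$. Together with (10), this bounds the Hessian of $\sum w_ia_i$ by $C\Lambda$. The Hessian of $r^2\sum\psi(z_i)$ is bounded by $C$, since the keys are orthonormal. Hence $\|\nabla^2H\|\le C\Lambda$.

Finally, $H\le CR_\ell^2$, and so $\|\nabla H\|\le C\sqrt\Lambda R_\ell$ by (9). The cutoff in (8) has first and second derivatives bounded by $C/R_\ell$ and $C/R_\ell^2$. Therefore $\|\nabla^2G\|\le C\Lambda$. □

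The next lemma shows that the gradient is small only at the end of the chain. We write $x_\perp$ for the part of $x$ that is orthogonal to $u_1,\dots,u_{B_\ell}$.

**Lemma 7** *Let $F$ be a landscape of level $\ell$. If $\|\nabla F(y,x)\|<1/2$, then*

$$3/4<z_i<1\text{ for all }i,\qquad\|x_\perp\|<1/2,\qquad F(y,x)\le-r_{\ell+1}^2/16 .$$

Proof. We again use induction. With the $a_k$ held fixed, $\sum w_ka_k$ is affine in $s_i\in[0,1]$ and takes values in $[0,3r^2]$. Hence

$$\psi'(z_i)-3\max\chi'\le r^{-2}\,\partial H/\partial z_i,\qquad r^{-2}\,|\partial H/\partial z_i|\le R_0/2-1. \tag{11}$$

In particular $\|\nabla_xH\|\le R_\ell/2-1$. The cutoff is radially nonincreasing and $H\ge0$. So if $\|x\|\ge R_\ell/2$, the radial derivative of $F$ in the block $x$ is at least $1$. We conclude that $\|x\|<R_\ell/2$, where $G=H$.

If some $z_i\in[1/2,3/4]$, then (11) gives

$$u_i^T\nabla_xF\le r\,(3/4+3\max\chi'-M)\le-1,$$

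which is impossible.

Suppose next that some $z_i<1/2$, and take the first such $i$. Near the point, $w_i=1$ and the other weights vanish. If $\ell\ge1$, then

$$\nabla_yF=\big(1+16\,\Phi(z_i)\,\chi'(-16F_i/r^2)\big)\nabla F_i .$$

Thus $\|\nabla F_i(y)\|<1/2$, and the induction hypothesis gives $F_i(y)\le-r^2/16$. So $q_i=1$, as is also the case when $\ell=0$. It follows that

$$u_i^T\nabla_xF\le r\,(z_i-\Phi'(z_i))\le-1/2,$$

which is again impossible.

Therefore every $z_i$ exceeds $3/4$. Near the point all the weights vanish, and

$$F=\tfrac12\|y\|^2+\tfrac12\|x_\perp\|^2+r^2\sum_i\big(\tfrac12z_i^2-\psi(z_i)\big).$$

The bound on the gradient forces $\|y\|^2+\|x_\perp\|^2<1/4$ and $z_i<1$. Since $\psi(3/4)\ge M/4$,

$$F\le\tfrac18+B_\ell r^2\big(\tfrac12-\tfrac M4\big)\le-\tfrac18MB_\ell r^2=-r_{\ell+1}^2/16.\qquad\Box$$

Now fix a level $m\ge1$. A landscape $F_{\bf u}$ of level $m$ is determined by the list ${\bf u}$ of its own keys and those of all its descendants. There are at most $3B^m$ of them. We order them recursively: first the keys in child $1$, then $u_1$, then the keys in child $2$, then $u_2$, and so on.

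A key of level $0$ is a *leaf*. It is reached by choosing children $i_m,\dots,i_1$ in turn. We call it *early* if every $i_\ell\le B/16$. The number of early leaves is

$$T=(B/16)^m .$$

From here on $x=(x^0,\dots,x^m)$ denotes the full argument. For a key $u_\nu$ of level $\ell$, set $z_\nu=u_\nu^Tx^\ell/r_\ell$ if $\|x^\ell\|\le R_\ell$, and $z_\nu=0$ otherwise. Because of the cutoffs, this convention does not change any landscape.

For a leaf $v$, let $\omega_v(x)$ be the product of the weights $w_{i_m},\dots,w_{i_1}$ along the path to $v$. Since the weights at each node sum to at most one,

$$\omega_v(x)\ge0,\qquad\sum_v\omega_v(x)\le1. \tag{12}$$

Primes will mark quantities computed from a second list ${\bf u}'$.

**Lemma 8** *Let $v$ be an early leaf, and let ${\bf u}$ and ${\bf u}'$ have the same keys before $v$. If $z_\nu\le1/4$ and $z'_\nu\le1/4$ at $x$ for all $\nu\ge v$, then*

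$$|F_{\bf u}(x)-F_{{\bf u}'}(x)|\le C\,\omega_v(x)\,|z_v-z_v'| .$$

Proof. Let $G^{(\ell)}$ and $G'^{(\ell)}$ be the functions (8) of level $\ell$ on the path to $v$. We show by induction that both are at most $r_{\ell+1}^2/32$, and that their difference is at most $\max\Phi'\cdot w_{i_1}\cdots w_{i_\ell}|z_v-z_v'|$.

At level $0$ they are the same cutoff multiplied by $\Phi(z_v)$ and by $\Phi(z_v')$. Since $2\le r_1^2/32$, both claims hold.

Let $\ell\ge1$ and $i=i_\ell$. The keys $u_k$ with $k\ge i$ at this node come after $v$. Hence, for both lists, $\psi(z_k)=0$ for $k\ge i$ and $w_k=0$ for $k>i$. Also $w_k=w_k'$ for $k\le i$, and all terms of (8) with index $k<i$ coincide. The induction hypothesis gives $-F_i\le G_i\le r_\ell^2/32$, so $q_i=0$. In the same way $q_i'=0$. Therefore

$$|G^{(\ell)}-G'^{(\ell)}|\le w_i\,|G^{(\ell-1)}-G'^{(\ell-1)}| .$$

Both functions are at most $(3+(i-1)M)r_\ell^2\le MBr_\ell^2/16=r_{\ell+1}^2/32$. □

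### 3.3. The Nonconvex Lower Bound

Proof of Theorem 2. Constants may now depend on $p$ and $A$. Set

$$m=\lceil4(A+1)\rceil,\qquad n=\Big\lfloor\frac N{m+1}\Big\rfloor,\qquad T_*=\Big(\frac{\log N}\theta\Big)^{p/(p+1)},\qquad B=16\lceil T_*^{1/m}\rceil .$$

For large $N$ we have $1\le T_*\le N^{A+1}$, and so

$$B\le N^{1/3}\le n/2,\qquad T_*\le T\le2^mT_* .$$

We regard landscapes of level $m$ as functions on $R^N$, with any unused variables appearing only in the term $\frac12\|x\|^2$. By Lemma 6, their gradients have Lipschitz constant $L_0\le C$, and $0\le G\le r_{m+1}^2\le CT$.

*The pair.* At every node, choose the keys independently and uniformly among orthonormal systems. This gives ${\bf u}$. Independently, choose an early leaf $v$ uniformly. Form ${\bf u}'$ as follows.

- Keep the keys before $v$.
- Replace $u_v$ by a $\delta$-tilt.
- Draw the keys after $v$ anew, from their conditional law given the keys before $v$.

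Given $v$, the pair $({\bf u},{\bf u}')$ is exchangeable. Given ${\bf u}$ and $v$, each key $u_\nu'$ with $\nu>v$ is uniform on the unit sphere of a subspace of dimension at least $n-B\ge n/2$.

Say that ${\bf u}$ *claims* $x$ if $z_\nu>1/4$ for some $\nu>v$, or if $z_v>\max(1/4,z_v')$. Define the claims of ${\bf u}'$ symmetrically. If exactly one list claims $x$, let $f(x)$ be the value of its landscape. Otherwise let $f(x)$ be the average of $F_{\bf u}(x)$ and $F_{{\bf u}'}(x)$. The first condition of Lemma 4 holds.

*The size of the perturbation.* Fix ${\bf u}$, $x$, and $v$. Call ${\bf u}'$ *good* if $z'_\nu\le1/4$ for all $\nu>v$ and the pair $z_v,z_v'$ satisfies (7) with $R=R_0$. By (6) and Lemma 5, the probability that ${\bf u}'$ is not good is at most

$$\tau=6B^m\exp\Big(-\frac n{64R_0^2B}\Big)+2\exp\Big(-\frac{n\delta^2}{1024R_0^2}\Big).$$

A good ${\bf u}'$ does not claim $x$. If ${\bf u}$ claims $x$, then $f(x)=F_{\bf u}(x)$. If it does not, then $z_\nu\le1/4$ for all $\nu>v$, and (7) shows that $z_v,z_v'\le1/4$ as well, so Lemma 8 applies. In either case, for a good ${\bf u}'$,

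$$|f(x)-F_{\bf u}(x)|\le C\delta^2\omega_v(x).$$

For every ${\bf u}'$ the difference is at most $CT$.

We now average over ${\bf u}'$ and over the $T$ early leaves. Since $p\ge1$, (12) gives $\sum_v\omega_v(x)^p\le1$. Therefore

$$E\big[\,|f(x)-F_{\bf u}(x)|^p\mid{\bf u}\,\big]\le\frac{(C\delta^2)^p}T+(CT)^p\tau .$$

Take $\delta^2=C_1(\log N)/N$ with a sufficiently large constant $C_1$. Since $T\le N^m$ and $n/B\ge N^{1/2}$, the second term is smaller than the first for large $N$. The second condition of Lemma 4 thus holds with

$$\epsilon_0=C\,T^{-1/p}\,\frac{\log N}N. \tag{13}$$

*The solutions are different.* Suppose that $\|\nabla F_{\bf u}(x)\|<1/2$ and $\|\nabla F_{{\bf u}'}(x)\|<1/2$ at some point $x$. Let $\Pi$ be the projection onto the span of the level $m$ keys of ${\bf u}$. Let $u_B'$ be the last level $m$ key of ${\bf u}'$, which comes after $v$. Applying Lemma 7 to both landscapes gives

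$$3/4<u_B'^Tx^m/r_m\le\sqrt B\,\|\Pi u_B'\|+1/2 .$$

So such a point can exist only if $\|\Pi u_B'\|^2>1/(16B)$. Since $E\|\Pi u_B'\|^2\le2B/n$, this has probability at most $32B^2/n$, which is less than $1/20$ for large $N$.

*Smoothing and scaling.* Convolve $f$ and all the landscapes with a fixed $C^\infty$ probability density supported in the ball of radius $1/(4L_0)$, where we may assume $L_0\ge1$. The perturbation now has $C^\infty$ sample paths. By Jensen's inequality it still has size at most $\epsilon_0$. The gradients of the landscapes change by at most $1/4$, their Lipschitz constant remains $L_0$, and their initial gap is at most $\Delta_0=CT$.

Call a point acceptable for a smoothed landscape if the gradient there has norm less than $1/4$. All three conditions of Lemma 4 then hold.

Replace each function $F(x)$ by $aF(bx)$, where

$$a=\min\Big(\frac\Delta{\Delta_0},\frac\epsilon{9\epsilon_0}\Big),\qquad ab^2L_0=L .$$

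Lemma 4 supplies a problem with parameters $L,\Delta,\epsilon,p$ on which, with probability at least $2/5$,

$$\|\nabla f_s(X)\|\ge\frac{ab}4=\frac14\sqrt{\frac{aL}{L_0}} .$$

By (13) and the choice of $T_*$,

$$a\ge c\,\Delta\min\Big(\frac1T,\frac{\theta\,T^{1/p}}{\log N}\Big)\ge c'\Delta\Big(\frac\theta{\log N}\Big)^{p/(p+1)},$$

which gives the assertion. □

For $p>2$ our nonconvex bounds do not match. Theorem 1, used with $p=2$, gives the exponent $1/3$. Theorem 2 excludes every exponent above $p/(2p+2)$, so no finite moment restores the square root rule. We do not know the exact exponent for $p>2$, whether the logarithm in Theorem 2 is needed, or the floor when $\epsilon$ is smaller than every power of $1/N$.
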